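# Locating the Limit of Lifting in Non-convex Matrix Sensing: A Sharp RIP Threshold for All Semidefinite Lifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix is determined by its measurements whenever the restricted isometry (RIP) constant $\delta$ is below $1$, but the standard recovery guarantees stop at $1/2$ and $1/\sqrt2$. Lifting to a space of tensors has been proposed as a way to cover the remaining range. We determine how far semidefinite lifting can go. For each fixed rank and RIP order there is a threshold $\delta^\star$, given by an explicit finite-dimensional problem. Below $\delta^\star$, a moment lift of dimension-independent order recovers every well-conditioned ground truth, exactly without noise and stably with it. Above $\delta^\star$, every semidefinite lift that recovers stably has size $\exp(\Omega(n))$. The lower bound is unconditional and holds already at rank one with $O(n)$ measurements. For rank one and RIP of order two, $0.7407<\delta^\star<0.7446$. For every rank and order, the restricted condition number at the threshold exceeds that of the classical nuclear-norm guarantee by at most one.

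## 1 Introduction

Over-parameterization is a standard response to spurious local minima: one enlarges the search space until the obstruction disappears. Matrix sensing is a useful place to test this idea, because a single number, the RIP constant, controls both identifiability and the known algorithmic guarantees.

Existing enlargements are of two kinds. The first raises the search rank, and ends at convex optimization over all $n\times n$ matrices. The second replaces the factor $X$ by its tensor powers and can be continued indefinitely. Ma, Molybog, Lavaei and Sojoudi [2], drawing on the sum-of-squares hierarchy, showed that tensor powers turn certain spurious solutions into saddle points even when the RIP constant is large. Shen et al. [1] proposed to simulate the resulting escape directions without paying for the lift.

Behind both papers is a global question. *For which RIP constants can a lift of affordable size recover the ground truth?* We answer it for all semidefinite lifts whose feasible region is independent of the data. This class contains every level of the sum-of-squares hierarchy for the least-squares objective. The required size jumps from polynomial to exponential at one value of the RIP constant, and that value is bounded away from $1$.

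One object governs both sides of the jump. A *decoy* describes measurements that confuse the ground truth with a low-rank matrix plus mass spread thinly over many directions. If no decoy is compatible with the RIP constant, a bounded number of conditioning steps exposes every false solution. If a decoy exists, a small random perturbation makes it fool any given lift of subexponential size.

Section 2 discusses earlier work, and Section 3 states the results. Sections 4 and 5 treat the two sides of the threshold. Section 6 estimates its value, and Section 7 concludes. The appendices contain the deferred proofs.

### 1.1 Problem Setup and Preliminaries

**Problem Setup.** Fix integers $r\ge1$ and $p\ge2r$, and let $n>2r$. Put
$$\mathcal M_{n,r}=\{XX^\top: X\in\mathbb R^{n\times r},\ \|X\|_F=1\}.$$
We know a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ and observe $b=\mathcal A(M^\star)+\zeta$, where $M^\star\in\mathcal M_{n,r}$ and $\zeta$ is noise. The non-convex problem is
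$$\min_{M\in\mathcal M_{n,r}} f(M):=\|\mathcal A(M)-b\|^2. \tag{P1}$$
The trace is normalized to one. An error in this normalization acts as additional noise.

**Basic Example.** Let $M^\star=zz^\top$ and
$$\|\mathcal A(M)\|^2=\|M\|_F^2-(z^\top Mz)^2+\tfrac12(\operatorname{tr}M)^2 .$$
On unit matrices of rank two, this form lies between $1-1/\sqrt2$ and $2$ (Section 6). Yet its value at $zz^\top-I/n$ is at most $1/n$. Thus the average of $xx^\top$ over the sphere nearly fits the data, although a typical $xx^\top$ does not. A successful lift must exploit that difference.

**Short Preliminaries.**

**Definition 1.1 (RIP).** The map $\mathcal A$ has *$\delta$-RIP* if $\big|\|\mathcal A(M)\|^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ for all $M\in\mathbb S^n$ of rank at most $p$.

**Definition 1.2 (Semidefinite lift).** A *lift of size $R$* is a set $K$ of linear functionals $\tilde{\mathbb E}$ on the polynomials of degree at most two in $M$, such that:

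1. $K$ is an affine image of an affine slice of $\mathbb S^R_+$;
2. each $\tilde{\mathbb E}\in K$ satisfies $\tilde{\mathbb E}1=1$ and is nonnegative on squares of affine functions;
3. $K$ contains evaluation at each point of $\mathcal M_{n,r}$.

The set $K$ is chosen before $(\mathcal A,b)$. The lifted problem and its estimate are
$$\min_{\tilde{\mathbb E}\in K}\tilde{\mathbb E}f,\qquad \hat M=\tilde{\mathbb E}M. \tag{P2}$$

The main example is the *moment lift of order $l$* [8]. Substitute $M=XX^\top$, and take all linear functionals on polynomials of degree at most $2l$ in $X$ that send $1$ to $1$, are nonnegative on squares, and vanish on multiples of $\|X\|_F^2-1$. These are the *pseudo-expectations of order $l$*. They form a compact set and satisfy the Cauchy–Schwarz inequality. This lift has size $\binom{nr+l}{l}$ and is the convex counterpart of lifting $X$ to $\operatorname{vec}(X)^{\otimes l}$.

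### 1.2 Notation

We write $\mathbb S^n$ for the real symmetric matrices and $\mathbb S^n_+$ for the positive semidefinite (PSD) ones. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$. The symbols $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms, and $\|\cdot\|$ is the Euclidean or operator norm. RIP with $\delta<1$ gives $\|\mathcal A(Z)\|\le\sqrt2\|Z\|_*$ for every $Z\in\mathbb S^n$.

We identify a function on $\{\pm1\}^N$ with its multilinear extension $F(s)=\sum_I\hat F(I)s^I$, and write $F^{\le d}$ for its part of degree at most $d$. A primed random variable is an independent copy. Unless stated otherwise, constants $c,C$ depend only on $r,p,\delta$.

## 2 Background and Related Work

### 2.1 Spurious Solutions and RIP Thresholds

For $p=2r$, the unconstrained factorized problem has no spurious local minima when $\delta<1/2$, and this bound is sharp [3, 4]. A larger search rank permits larger constants but requires RIP of higher order [4].

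Cai and Zhang [5] proved that nuclear-norm minimization succeeds when $\delta$ is below
$$\delta_0:=\sqrt{1-r/p}.$$
They also showed that this bound is sharp for that program as $r$ grows. Sharp thresholds for the non-convex and rank-restricted matrix LASSO appear in [6, 7]. Each of these results concerns a particular formulation, and leaves open whether a richer one can do better.

### 2.2 Tensor Lifting and the Moment Hierarchy

The analyses in [1, 2] are local: they concern a spurious point that satisfies a distance condition. For a different model, rank-one matrix completion, two rounds of the moment hierarchy give stable recovery [9].

Our recovery proof conditions a pseudo-expectation until its covariance is small. This device comes from Barak, Raghavendra and Steurer [10] and from Barak, Kothari and Steurer [11].

### 2.3 Size Lower Bounds for Semidefinite Lifts

Small lifts yield small PSD factorizations [12]. Lee, Raghavendra and Steurer [13] ruled out such factorizations for combinatorial problems by approximating the factors with low-degree sums of squares. Kothari and Lin [14] used noise for this purpose and obtained exponential bounds for constraint satisfaction; see also [15].

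For continuous problems, [16, 17] give size bounds for approximating separable states. At constant accuracy those bounds are polynomial. Hsieh and Kothari [18] studied random quadratic equations, proving a degree-four sum-of-squares lower bound and giving low-degree evidence for higher degrees.

Section 5 belongs to this line of work. It uses smoothing by noise as in [14], pseudo-calibration [19], the overlap formula for low-degree norms [20], and planting inside the coefficients as in [18]. Its coordinate-by-coordinate induction is modeled on matrix hypercontractivity [21]. We prove the versions we need in full. Our contribution is the threshold: one obstruction that both limits all small lifts and accounts for every failure of the bounded-order hierarchy.

## 3 Main Results

Write a matrix in $\mathbb S^{2r+k}$ in blocks as
$$M=\begin{pmatrix}M_0&M_1^\top\\ M_1&M_2\end{pmatrix},\qquad M_0\in\mathbb S^{2r},\quad M_2\in\mathbb S^k .$$

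**Definition 3.1 (Decoy).** Let $D\in\mathbb S^{2r}$ have trace one, at most $r$ positive eigenvalues and at most $r$ negative eigenvalues. Let $H_0$ be a PSD quadratic form on $\mathbb S^{2r}$, let $W\in\mathbb S^{2r}_+$, and let $\nu\ge0$. The form
$$H(M)=H_0\big(M_0+\operatorname{tr}(M_2)D\big)+\operatorname{tr}(M_1WM_1^\top)+\nu\|M_2\|_F^2 \tag{1}$$
is a *$\delta$-decoy* if $|H(M)-\|M\|_F^2|\le\delta\|M\|_F^2$ for all $M\in\mathbb S^{2r+p}$ of rank at most $p$. Define
$$\delta^\star=\delta^\star(r,p):=\inf\{\delta:\text{ a $\delta$-decoy exists}\}.$$

The form (1) is invariant under rotations of the last $k$ coordinates. The inequality for $k=p$ therefore implies it for every $k$. The definition does not involve $n$, and quantifier elimination shows that $\delta^\star$ is a computable algebraic number.

### 3.1 Recovery Below the Threshold

**Theorem 3.2 (Recovery, informal).** If $\delta<\delta^\star$, a moment lift of order independent of $n$ recovers every well-conditioned $M^\star$ from every $\delta$-RIP operator, with error $O(\|\zeta\|)$.

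In this range, one deterministic convex program of polynomial size bypasses all spurious solutions of (P1).

### 3.2 Failure Above the Threshold

**Theorem 3.3 (Exponential lower bound, informal).** If $\delta>\delta^\star$, every lift of size $\exp(o(n))$ makes a constant error on some $\delta$-RIP instance with $O(n)$ measurements and noise tending to zero.

### 3.3 The Value of the Threshold

**Theorem 3.4.** For all $r\ge1$ and $p\ge2r$,
$$\delta_0\le\delta^\star(r,p)\le\frac{1+\delta_0}{3-\delta_0}. \tag{2}$$
Moreover,
$$0.7407<\frac{20}{27}\le\delta^\star(1,2)\le\frac{7+4\sqrt2}{17}<0.7446 .$$

In terms of the restricted condition number $\kappa(\delta)=(1+\delta)/(1-\delta)$, inequality (2) reads
$$\kappa(\delta_0)\le\kappa(\delta^\star)\le\kappa(\delta_0)+1 .$$

## 4 Recovery Below the Threshold

Throughout this section, $\delta<\delta^\star$ and $\mathcal A$ has $\delta$-RIP. The proof has three steps.

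- A PSD matrix that fits the data but is far from $M^\star$ must have a large $(r+1)$-th eigenvalue.
- Conditioning splits a pseudo-expectation into pieces for which that eigenvalue is small on average.
- A vanishing determinant removes the remaining additive error.

### 4.1 A Null-Space Inequality

**Proposition 4.1.** There is $C_1=C_1(r,p,\delta)$ such that every $\Theta\in\mathbb S^n_+$ of trace one satisfies
$$\|\Theta-M^\star\|_*\le C_1\big(\|\mathcal A(\Theta-M^\star)\|+\lambda_{r+1}(\Theta)\big).$$

RIP alone gives this bound with the sum of all the trailing eigenvalues on the right. The absence of decoys lets us keep only the largest one. The proof, in Appendix A.1, compresses a sequence of counterexamples to dimension $2r+p$ and obtains a decoy in the limit.

### 4.2 Conditioning the Lifted Solution

Fix a pseudo-expectation $\tilde{\mathbb E}$ of order $l$, and set
$$\Delta=XX^\top-M^\star,\qquad \omega=\big(\tilde{\mathbb E}\|\mathcal A(\Delta)\|^2\big)^{1/2}.$$
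Call a polynomial of degree at most $2j$ *admissible of order $j$* if, modulo $\|X\|_F^2-1$, it is a sum of squares of polynomials of degree at most $j$. Products of admissible polynomials are admissible, and their orders add.

**Proposition 4.2.** Let $0<\gamma\le1$, and let $q$ and $1-q$ be admissible of order $j$. If $l\ge\lceil4r^2/\gamma^2\rceil+j+2$, then
$$\|\tilde{\mathbb E}[q\Delta]\|_*\le C_1\Big(\omega\sqrt{\tilde{\mathbb E}q}+\gamma\,\tilde{\mathbb E}q\Big).$$

The proof is in Appendix A.2.

### 4.3 Removing the Additive Error

**Proposition 4.3.** For every $\tau>0$ there are $l_0$ and $C_2$, depending only on $r,p,\delta,\tau$, with the following property. If $\lambda_r(M^\star)\ge\tau$ and $l\ge l_0$, then $\|\tilde{\mathbb E}\Delta\|_*\le C_2\omega$.

The proof is in Appendix A.3.

### 4.4 Formal Theorem and Limitations of the Recovery Guarantee

**Theorem 4.4 (Recovery, formal).** Let $\delta<\delta^\star(r,p)$ and $\tau>0$. There are $l$ and $C$, depending only on $r,p,\delta,\tau$, such that the following holds for all $n$, all $\delta$-RIP operators, all $M^\star\in\mathcal M_{n,r}$ and all $\zeta$. Every minimizer of (P2) over the moment lift of order $l$ satisfies
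$$\|\hat M-M^\star\|_*\le C\|\zeta\|+\tau .$$
If $\lambda_r(M^\star)\ge\tau$, then
$$\|\hat M-M^\star\|_*\le C\|\zeta\|.$$
In that case noiseless recovery is exact.

*Proof.* Evaluation at a factor of $M^\star$ is feasible, so a minimizer has $\tilde{\mathbb E}f\le\|\zeta\|^2$. Hence $\omega\le2\|\zeta\|$. The first bound is Proposition 4.2 with $q=1$ and $\gamma=\min(1,\tau/C_1)$. The second is Proposition 4.3. ∎

For $r=1$ the eigenvalue condition holds automatically with $\tau=1$. For larger ranks, our order for exact recovery depends on the conditioning of $M^\star$. The constant $C_1$ comes from compactness, and we give no rate for it as $\delta\uparrow\delta^\star$.

## 5 Failure Above the Threshold

A decoy provides a family of wrong matrices, indexed by a random vector $\xi$, whose average nearly fits the data. We add a small Gaussian perturbation $G$ to the sensing operator. For each $\xi$, a shift $G\mapsto G+\Psi(\xi)$ makes the corresponding wrong matrix itself nearly fit.

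These shifts are large, but they are almost orthogonal to one another. We show that an inequality certified by a small lift continues to hold, on average, after such shifts. A small lift therefore cannot certify that the wrong matrices fit badly.

### 5.1 Square Roots of Smoothed PSD Functions

For integers $1\le d\le N$, put
$$\rho=\big(100\log(eN/d)\big)^{-1/2}. \tag{3}$$

**Lemma 5.1.** Let $A:\{\pm1\}^N\to\mathbb S^R_+$ satisfy $\operatorname{tr}A(s)\le1$ for all $s$. There is a rectangular-matrix-valued function $Q$ such that $A(\rho s)=Q(s)Q(s)^\top$ on $\{\pm1\}^N$ and
$$\sum_{|I|=j}\|\hat Q(I)\|_F^2\le R\,(\sqrt e/10)^j\qquad\text{for all }j\ge d .$$

The proof, in Appendix B.1, builds a Gram matrix one coordinate at a time while controlling a Schatten norm.

### 5.2 Shifts That Small Factorizations Cannot Detect

A function $S(G,\xi)$ has a *PSD factorization of size $R$* if $S(G,\xi)=\langle A(G),B(\xi)\rangle$ with $A(G),B(\xi)\in\mathbb S^R_+$.

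**Proposition 5.2.** Let $G$ be a standard Gaussian vector in a Euclidean space $\mathcal V$, and let $\xi$ be an independent random element of a finite set $\Xi$. Let $S(G,\xi)$ be a convex quadratic polynomial in $G$ for each $\xi$. Suppose that, on $\Omega\times\Xi$ for some measurable $\Omega\subseteq\mathcal V$, the function $S$ is at most $1$ and has a PSD factorization of size $R$.

Let $d\ge1$ and $\Lambda\ge10^6$ be integers, and let $\Psi:\Xi\to\mathcal V$ satisfy
$$\max_\xi\|\Psi(\xi)\|^2\le\Lambda d,\qquad \big\|\langle\Psi(\xi),\Psi(\xi')\rangle\big\|_{L^{2d}}\le\frac{d}{16000\log\Lambda}. \tag{4}$$
Then
$$\mathbb E\,S(G+\Psi(\xi),\xi)\ \ge\ -3R^2e^{-d/4}-\Lambda^{5d}\big(\mathbb E[S(G,\xi)^2\mathbf 1_{G\notin\Omega}]\big)^{1/2}.$$

The proof is in Appendix B.2.

### 5.3 From a Decoy to a Sensing Operator

Fix $\delta^\star<\delta_1<\delta_2<\delta<1$ and a decoy $H$ with constant strictly below $\delta_1$. Perturb the zero eigenvalues of $D$ if necessary, and renormalize its trace. We may then assume that $H$ is a $\delta_1$-decoy and that $D$ has exactly $r$ positive eigenvalues.

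Write $D=D_+-LL^\top$, where $D_+$ is the positive part of $D$ and $L\in\mathbb R^{2r\times r}$. Put $\sigma=1/\operatorname{tr}D_+\le1$ and $k=n-2r$. For $\xi$ uniform on $\{\pm k^{-1/2}\}^k$, define
$$M^\star=\sigma D_+\oplus0,\qquad X_\xi=\sqrt\sigma\begin{pmatrix}L\\ \xi e_1^\top\end{pmatrix},\qquad M_\xi=X_\xi X_\xi^\top,\qquad \Delta_\xi=M_\xi-M^\star .$$
Both $M^\star$ and $M_\xi$ lie in $\mathcal M_{n,r}$. The projector $P$ onto the range of $M^\star$ satisfies
$$\langle P,M^\star\rangle=1,\qquad\langle P,M_\xi\rangle=0 .$$

The blocks of $\Delta_\xi$ are $-\sigma D$, $\sigma\xi(Le_1)^\top$ and $\sigma\xi\xi^\top$. The argument of $H_0$ in (1) therefore vanishes at $\Delta_\xi$. With $t=\langle\xi,\xi'\rangle$, the bilinear form associated with $H$ satisfies
$$|H(\Delta_\xi,\Delta_{\xi'})|=\sigma^2\big|(Le_1)^\top W(Le_1)\,t+\nu t^2\big|\le H(\Delta_\xi)\,|t|\le4|t| . \tag{5}$$
So the residuals of independent wrong matrices are nearly orthogonal. This property survives compression to $O(n)$ measurements.

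**Proposition 5.3.** There is an integer $C_0$ such that the following hold for all large $n$, with $m=C_0n$ and any integer $1\le d\le n$.

1. Some $\delta_2$-RIP map $\mathcal A_0:\mathbb S^n\to\mathbb R^m$ satisfies
$$\big\|\langle\mathcal A_0(\Delta_\xi),\mathcal A_0(\Delta_{\xi'})\rangle\big\|_{L^{4d}}\le C\sqrt{d/n}.$$
2. Let $G=(G_1,\dots,G_m)$ be standard Gaussian in $(\mathbb S^k)^m$. Let $\Omega$ be the event that $\frac1m\sum_i\langle G_i,M_2\rangle^2\le2\|M\|_F^2$ for all $M\in\mathbb S^n$ of rank at most $p$. Then $\mathbb P(G\notin\Omega)\le e^{-n}$.

The proof is in Appendix B.3.

### 5.4 Formal Theorem and Limitations of the Lower Bound

**Theorem 5.4 (Exponential lower bound, formal).** Let $\delta^\star(r,p)<\delta<1$. There are positive constants $\tau,\varepsilon_0,C,n_0$, depending only on $r,p,\delta$, with the following property. Let $n\ge n_0$ and $n^{-1/6}\le\varepsilon\le\varepsilon_0$, and let $K$ be any lift of size
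$$R\le\exp(2^{-14}\varepsilon^5n).$$
Then there is a $\delta$-RIP instance with at most $Cn$ measurements, $\lambda_r(M^\star)\ge\tau$ and $\|\zeta\|=\varepsilon$, on which every point of $K$ within $\varepsilon^2/8$ of the optimal value of (P2) satisfies
$$\|\hat M-M^\star\|_F\ge\frac1{2\sqrt r}.$$

*Proof.* Use the objects of Section 5.3, with $\tau=\lambda_r(\sigma D_+)$, $\eta=\varepsilon/4$ and $d=\lceil\eta^5n\rceil$.

**The instances.** Define
$$\mathcal A_G(M)=\mathcal A_0(M)+\frac{\eta}{\sqrt m}\big(\langle G_i,M_2\rangle\big)_{i\le m}.$$
The sensing operator is $M\mapsto(\mathcal A_G(M),\,4\eta\langle P,M\rangle)$, and the data are $b=(\mathcal A_G(M^\star),0)$. The noise has norm $\varepsilon$. If $\varepsilon_0$ is small, this operator has $\delta$-RIP for every $G\in\Omega$. The loss is
$$f_G(M)=\|\mathcal A_G(M-M^\star)\|^2+16\eta^2\langle P,M\rangle^2 .$$

It suffices to find $G\in\Omega$ with $\inf_K\tilde{\mathbb E}f_G<2\eta^2$. Indeed, every point named in the theorem then has $\tilde{\mathbb E}f_G\le4\eta^2$. Condition 2 of Definition 1.2 gives $|\langle P,\hat M\rangle|\le1/2$, while $\langle P,M^\star\rangle=1$ and $\|P\|_F=\sqrt r$.

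**A factorization.** Suppose instead that $\tilde{\mathbb E}f_G\ge2\eta^2$ on $K$ for every $G\in\Omega$. We apply the factorization argument of [12]. Restrict the slice defining $K$ to the smallest face of $\mathbb S^R_+$ containing it, so that it is strictly feasible.

By semidefinite duality, the nonnegative affine function $\tilde{\mathbb E}f_G-2\eta^2$ of a point $Y$ of the slice equals $\langle A_G,Y\rangle+c_G$, with $A_G\succeq0$ and $c_G\ge0$. Choose $Y_\xi$ representing evaluation at $M_\xi$. It follows that
$$S(G,\xi):=\tfrac19\big(f_G(M_\xi)-2\eta^2\big)=\tfrac19\big(\|\mathcal A_G(\Delta_\xi)\|^2-2\eta^2\big)$$
has a PSD factorization of size $R+1$ for $G\in\Omega$. This function is a convex quadratic in $G$, is at most $1$ on $\Omega$, and satisfies $\mathbb ES^4\le C$.

**The shifts.** Set
$$\Psi(\xi)_i=-\frac{\sqrt m}{\eta\sigma}\,\mathcal A_0(\Delta_\xi)_i\;\xi\xi^\top .$$
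Then $\mathcal A_{G+\Psi(\xi)}(\Delta_\xi)=\eta\sigma m^{-1/2}(\langle G_i,\xi\xi^\top\rangle)_i$, whose expected squared norm is $\eta^2\sigma^2$. Therefore
$$\mathbb E\,S(G+\Psi(\xi),\xi)\le-\eta^2/9. \tag{6}$$

We have $\|\Psi(\xi)\|^2\le Cn/\eta^2\le C\eta^{-7}d$. Proposition 5.3, Hölder's inequality and the bound $\|t\|_{L^{8d}}\le\sqrt{8d/k}$ give
$$\big\|\langle\Psi(\xi),\Psi(\xi')\rangle\big\|_{L^{2d}}\le\frac{Cn}{\eta^2}\Big(\frac dn\Big)^{3/2}\le C\sqrt\eta\;d .$$
So (4) holds with $\Lambda=\lceil\eta^{-8}\rceil$ once $\varepsilon_0$ is small.

Since $R\le e^{d/16}$, Proposition 5.2 bounds the left side of (6) from below by
$$-12e^{-d/8}-C\Lambda^{5d}e^{-n/4}.$$
For small $\varepsilon_0$ we have $\Lambda^{5d}\le e^{n/8}$. Also $d\ge cn^{1/6}$ and $\eta^2\ge cn^{-1/3}$. This contradicts (6) for large $n$. ∎

**Remark 5.5 (The exponent is optimal).** By Fang and Fawzi [24], a quartic form with values in $[0,1]$ on the unit sphere of $\mathbb R^N$ has pseudo-expectation at least $-(CN/l)^2$ at every order $l\ge CN$. Apply this to the homogenization of $\frac14(\|\mathcal A(\Delta)\|^2-(1-\delta)\|\Delta\|_F^2)$. For every $\delta<1$ and $\tau>0$, order $O_\tau(n)$ then gives Frobenius error at most $C\|\zeta\|+\tau$. At small fixed accuracy, the required size above the threshold is thus $\exp(\Theta(n))$.

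Theorem 5.4 concerns stable recovery by (P2). It does not address noiseless data processed with infinite precision, feasible regions that depend on the data, or arbitrary post-processing. It is also not a landscape theorem for the non-convex lifted objective of [1, 2].

## 6 Two Case Studies

This section proves Theorem 3.4.

### 6.1 An Explicit Decoy for Every Rank

Let $P\in\mathbb S^{2r}$ be a projector of rank $r$, padded with zeros when needed. Generalizing the basic example, put
$$H(M)=\|M\|_F^2-\frac{\langle P,M\rangle^2}{r}+\frac{(\operatorname{tr}M)^2}{p}.$$
This has the form (1) with $D=P/r$, $W=2I$ and $\nu=1$, where $H_0$ is given by the same formula on $\mathbb S^{2r}$.

**Proposition 6.1.** If $\operatorname{rank}M\le p$, then $(1-\delta_0)\|M\|_F^2\le H(M)\le2\|M\|_F^2$. Moreover, no $\delta$-decoy exists with $\delta<\delta_0$.

The proof is in Appendix C.1. Scaling $H$ by $2/(3-\delta_0)$ gives (2).

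### 6.2 The Rank-One Threshold

**Proposition 6.2.** For $r=1$ and $p=2$, there is no $\frac{20}{27}$-decoy.

The proof is in Appendix C.2. Together with (2), this completes the proof of Theorem 3.4.

Lifting gives a strict gain in this case. For $Z=\operatorname{diag}(1,-\frac12,-\frac12)$, the PSD form $\|M\|_F^2-\frac23\langle Z,M\rangle^2$ vanishes at $Z$ and takes values in $[\frac16,1]$ on unit matrices of rank two. Hence trace minimization already loses uniqueness at $\delta=5/7<0.7143$. A moment lift of constant order succeeds for all $\delta\le0.7407$.

## 7 Conclusions

At every fixed rank, the size of a semidefinite lift needed for stable matrix sensing jumps from polynomial to exponential at $\delta^\star$. Lifting extends the range of tractable RIP constants, but by at most one in the restricted condition number. For RIP of order $2r$, a uniform guarantee beyond $0.7446$ requires further assumptions on the measurements or a method outside (P2). A closed form for $\delta^\star$, the behavior at the threshold itself, and the case of rank growing with $n$ are not settled here.

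## A Additional Details of Section 4

### A.1 Proof of Proposition 4.1

Suppose no constant works. Then there is a sequence of instances, whose index we suppress, with $\Theta\ne M^\star$ and
$$\|\mathcal A(\Theta-M^\star)\|+\lambda_{r+1}(\Theta)=o(\|\Theta-M^\star\|_*).$$
Write $\Theta=\Theta_r+\Sigma$, where $\Theta_r$ keeps the $r$ largest eigenvalues, and put $D=M^\star-\Theta_r$. Then $\operatorname{tr}D=\operatorname{tr}\Sigma$, and $D$ has at most $r$ eigenvalues of each sign.

RIP gives
$$\|D\|_*\le C\big(\|\mathcal A(D-\Sigma)\|+\operatorname{tr}\Sigma\big).$$
Hence $\|D-\Sigma\|_*\le C\operatorname{tr}\Sigma$ far enough along the sequence. Divide $D$ and $\Sigma$ by $\operatorname{tr}\Sigma$. Now
$$\operatorname{tr}D=\operatorname{tr}\Sigma=1,\qquad\|D\|_*\le C,\qquad\|\Sigma\|\to0,\qquad\|\mathcal A(D-\Sigma)\|\to0. \tag{7}$$

**Random compression.** Let $U\in\mathbb R^{n\times2r}$ have orthonormal columns whose span contains the range of $D$. Let $\Gamma\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ columns, and set $J=[U\ \ \Gamma]$. For $M\in\mathbb S^{2r+p}$, the matrix $JMJ^\top$ is the sum of
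$$UM_0U^\top+\operatorname{tr}(M_2)\Sigma,\qquad \Gamma M_1U^\top+UM_1^\top\Gamma^\top,\qquad \Gamma M_2\Gamma^\top-\operatorname{tr}(M_2)\Sigma .$$
The first term is constant. The other two are centered, and are respectively odd and even in $\Gamma$. Thus, for any linear map $\mathcal B$,
$$\mathbb E\|\mathcal B(JMJ^\top)\|^2=\big\|\mathcal B\big(UM_0U^\top+\operatorname{tr}(M_2)\Sigma\big)\big\|^2+\operatorname{tr}(M_1W_{\mathcal B}M_1^\top)+\nu_{\mathcal B}\|M_2\|_F^2. \tag{8}$$
Here, for $g\sim N(0,\Sigma)$,
$$w^\top W_{\mathcal B}w=\mathbb E\|\mathcal B(gw^\top U^\top+Uwg^\top)\|^2,\qquad \nu_{\mathcal B}=\mathbb E\|\mathcal B(gg^\top-\Sigma)\|^2 .$$
To obtain the last term of (8), diagonalize $M_2$. The corresponding rotation of the columns of $\Gamma$ preserves their joint law.

**Passing to the limit.** First let $\mathcal B$ be the identity. By (7), $\|\Sigma\|_F^2\le\|\Sigma\|\to0$. Also $W_{\mathcal B}=2I+2U^\top\Sigma U\to2I$ and $\nu_{\mathcal B}=1+\|\Sigma\|_F^2\to1$. Hence $\mathbb E\|JMJ^\top\|_F^2\to\|M\|_F^2$.

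Next let $\mathcal B=\mathcal A$, and put $H_0(M_0)=\|\mathcal A(UM_0U^\top)\|^2$. By RIP and (7), the tuple $(U^\top DU,H_0,W_{\mathcal A},\nu_{\mathcal A})$ stays bounded in a fixed finite-dimensional space. Pass to a convergent subsequence. The conditions on the tuple in Definition 3.1 are closed, so the limit satisfies them. Since $\mathcal A(\Sigma)-\mathcal A(D)\to0$, expression (8) converges to the form $H(M)$ of the limiting tuple.

If $\operatorname{rank}M\le p$, then RIP applies to $JMJ^\top$. Taking expectations and limits shows that $H$ is a $\delta$-decoy. This contradicts $\delta<\delta^\star$. ∎

### A.2 Proof of Proposition 4.2

First let $q=1$, and put $h=\lceil4r^2/\gamma^2\rceil$. We build a binary tree of pseudo-expectations of depth $h$, rooted at $\tilde{\mathbb E}$.

At a node $\tilde{\mathbb E}_v$, let $\mu=\tilde{\mathbb E}_vX$. Let $\lambda$ be the largest eigenvalue of the covariance of $X$, viewed as a vector in $\mathbb R^{nr}$, and let $V$ be a unit eigenvector for it. On the sphere,
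$$q_\pm:=\tfrac12\pm\tfrac14\langle V,X\rangle=\tfrac14+\tfrac18\|X\pm V\|_F^2 .$$
Give the node the children $\tilde{\mathbb E}_v[q_\pm\,\cdot\,]/\pi_\pm$, with probabilities $\pi_\pm=\tilde{\mathbb E}_vq_\pm>0$. Their order is one lower, and their weighted average is their parent.

The means of the children satisfy $\pi_\pm\langle V,\mu_\pm-\mu\rangle=\pm\lambda/4$. Therefore
$$\sum_\pm\pi_\pm\|\mu_\pm\|_F^2-\|\mu\|_F^2=\sum_\pm\pi_\pm\|\mu_\pm-\mu\|_F^2\ge\frac{\lambda^2}{16}\Big(\frac1{\pi_+}+\frac1{\pi_-}\Big)\ge\frac{\lambda^2}4 .$$
Every node has $\|\mu\|_F\le1$. So at some depth below $h$, the average of $\lambda^2$ is at most $4/h$, and the average of $r\lambda$ is at most $\gamma$.

At each node,
$$\tilde{\mathbb E}_v[XX^\top]=\mu\mu^\top+\tilde{\mathbb E}_v[(X-\mu)(X-\mu)^\top].$$
The first term has rank at most $r$, and the second has norm at most $r\lambda$. Proposition 4.1 and Cauchy–Schwarz give
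$$\|\tilde{\mathbb E}_v\Delta\|_*\le C_1\Big(\big(\tilde{\mathbb E}_v\|\mathcal A(\Delta)\|^2\big)^{1/2}+r\lambda\Big).$$
Averaging over the chosen depth and using Jensen's inequality proves the case $q=1$.

For general $q$, apply this case to $\tilde{\mathbb E}[(q+t)\,\cdot\,]/\tilde{\mathbb E}[q+t]$, clear the denominator, and let $t\downarrow0$. Since $1-q$ is admissible, $\tilde{\mathbb E}[q\|\mathcal A(\Delta)\|^2]\le\omega^2$. This gives the stated bound. ∎

### A.3 Proof of Proposition 4.3

We choose $\gamma\in(0,1]$ at the end. All polynomials below have order bounded in terms of $r$, so Proposition 4.2 applies to them once $l_0$ is large enough.

Rotate so that $M^\star$ is supported on the first $r$ coordinates. Write $M=XX^\top$, let $B$ be its leading $r\times r$ block, and let $Y$ consist of the last $n-r$ rows of $X$. Put $a=\lambda_1(\tilde{\mathbb E}YY^\top)\le1$. After a further rotation of the last $n-r$ coordinates, $a=\tilde{\mathbb E}q$ for $q=M_{r+1,r+1}$.

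By interlacing, $\lambda_{r+1}(\tilde{\mathbb E}M)\le a$. Proposition 4.1 therefore gives
$$\|\tilde{\mathbb E}\Delta\|_*\le C_1(\omega+a). \tag{9}$$
It suffices to show that $a\le\omega/\gamma$.

Suppose instead that $\omega<\gamma a$. Both $q$ and $1-q$ are admissible, so (9) and Proposition 4.2 give
$$\tilde{\mathbb E}\|Y\|_F^2\le2C_1a,\qquad\tilde{\mathbb E}[q\|Y\|_F^2]\le2C_1\gamma a. \tag{10}$$
We estimate $\tilde{\mathbb E}[q\det B]$ in two ways.

**Lower estimate.** Each $1\pm M_{ij}$ is admissible. The identity
$$1\pm g_1g_2=\tfrac12\big[(1+g_1)(1\pm g_2)+(1-g_1)(1\mp g_2)\big]$$
shows that $1\pm g$ is admissible for every monomial $g$ in the entries of $M$. Apply Proposition 4.2 to $q(1\pm g)/2$ and subtract. For $\deg g\le r$ this gives $\|\tilde{\mathbb E}[qg\Delta]\|_*\le4C_1\gamma a$.

Let $B^\star$ be the leading block of $M^\star$. By telescoping, $\det B-\det B^\star$ is a sum of at most $r\cdot r!$ terms $c\,g\,\Delta_{ij}$ with $|c|\le1$. Hence
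$$\tilde{\mathbb E}[q\det B]\ge(\tau^r-C\gamma)a. \tag{11}$$

**Upper estimate.** For $i\le r$, put $m_i=M_{i,r+1}=\Delta_{i,r+1}$. The leading minor of $M$ of order $r+1$ vanishes identically, so
$$q\det B=\sum_{i,j\le r}\operatorname{adj}(B)_{ij}\,m_im_j .$$
The right side is a sum of boundedly many terms $\pm um_j$, where $u=gm_i$ and $g$ is a monomial. By Lagrange's identity, the polynomial
$$q-u^2=(1-M_{ii})q+(M_{ii}q-m_i^2)+m_i^2(1-g)(1+g)$$
is admissible.

Let $Z=\tilde{\mathbb E}[u\Delta]$ and $Z_1=0\oplus\tilde{\mathbb E}[uYY^\top]$. Cauchy–Schwarz and (10) give
$$\|\mathcal A(Z)\|\le\omega\sqrt a\le\gamma a,\qquad \|Z_1\|_*\le\big(\tilde{\mathbb E}[u^2\|Y\|_F^2]\;\tilde{\mathbb E}\|Y\|_F^2\big)^{1/2}\le2C_1\sqrt\gamma\,a .$$
The matrix $Z-Z_1$ is supported on the first $r$ rows and columns, so its rank is at most $2r$. By RIP,
$$|\tilde{\mathbb E}[um_j]|\le\|Z-Z_1\|_F\le C\sqrt\gamma\,a .$$
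Thus $\tilde{\mathbb E}[q\det B]\le C\sqrt\gamma\,a$. This contradicts (11) when $\gamma$ is a small enough multiple of $\tau^{2r}$. ∎

## B Additional Details of Section 5

### B.1 Proof of Lemma 5.1

Put $\vartheta=1/(2\log(eN/d))\le\frac12$ and $\alpha=1+\vartheta$. Then $\rho^2=\vartheta/50$.

**One coordinate.** Suppose $F\pm E\succeq0$. Define symmetric matrices $Q_0,Q_1$ by $Q_0\pm Q_1=(F\pm\rho E)^{1/2}$, and set
$$\mathsf G=\begin{pmatrix}Q_0\\ \sqrt{10}\,Q_1\end{pmatrix}\begin{pmatrix}Q_0&\sqrt{10}\,Q_1\end{pmatrix},\qquad V(s)=\begin{pmatrix}I&sI/\sqrt{10}\end{pmatrix}.$$
Then $V(s)\mathsf GV(s)^\top=F+\rho sE$ for $s=\pm1$. We claim that
$$\operatorname{tr}\mathsf G^\alpha\le\tfrac12\operatorname{tr}(F+E)^\alpha+\tfrac12\operatorname{tr}(F-E)^\alpha. \tag{12}$$
Write $\psi(t)=\frac12\sum_\pm\operatorname{tr}(F\pm tE)^\alpha-\operatorname{tr}F^\alpha$. The claim follows from three estimates.

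*First estimate.* Since $Q_0^2+Q_1^2=F$, the nonzero eigenvalues of $\mathsf G$ are those of $Z=F+9Q_1^2\preceq10F$. Convexity of $Z\mapsto\operatorname{tr}Z^\alpha$ and operator monotonicity of $x^\vartheta$ give
$$\operatorname{tr}\mathsf G^\alpha-\operatorname{tr}F^\alpha\le9\alpha\operatorname{tr}(Z^\vartheta Q_1^2)\le9\alpha10^\vartheta\operatorname{tr}(F^\vartheta Q_1^2)\le50\operatorname{tr}(F^\vartheta Q_1^2). \tag{13}$$

*Second estimate.* For $x,y\ge0$,
$$y^\alpha-x^\alpha-\alpha x^\vartheta(y-x)\ge\vartheta x^\vartheta(\sqrt y-\sqrt x)^2 .$$
By homogeneity it suffices to check $x=1$. There it follows from $y^\alpha\ge y+\vartheta y\log y$ and $y\log y\ge2y-2\sqrt y$.

Apply this inequality to each eigenvalue $x$ of $F$ and each eigenvalue $y$ of $F\pm\rho E$. Weight it by the squared inner product of the two eigenvectors, and sum. Averaging over the sign cancels the linear term and gives
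$$\psi(\rho)\ge\frac\vartheta2\sum_\pm\operatorname{tr}\big[F^\vartheta(Q_0\pm Q_1-F^{1/2})^2\big]\ge\vartheta\operatorname{tr}(F^\vartheta Q_1^2). \tag{14}$$

*Third estimate.* For a constant $c_\alpha>0$,
$$x^\alpha=c_\alpha\int_0^\infty\lambda^{\alpha-2}\Big(x-\lambda+\frac{\lambda^2}{x+\lambda}\Big)d\lambda .$$
Put $J_\lambda=(F+\lambda I)^{-1}$ and $T_\lambda=J_\lambda^{1/2}EJ_\lambda^{1/2}$, so that $\|T_\lambda\|<1$. Expanding the resolvents gives, for $0\le t\le1$,
$$\psi(t)=c_\alpha\int_0^\infty\lambda^\alpha\sum_{j\ge1}t^{2j}\operatorname{tr}(J_\lambda T_\lambda^{2j})\,d\lambda .$$
Every term is nonnegative, so $\psi(\rho)\le\rho^2\psi(1)$. With (13) and (14), this proves (12).

**All coordinates.** Start from $A^{(0)}=A$. For each value of $(s_{i+1},\dots,s_N)$, apply the construction to $A^{(i-1)}$ as a function of $s_i$. This gives a PSD function $A^{(i)}(s_{i+1},\dots,s_N)$ of size $2^iR$ with
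$$V(s_i)A^{(i)}(s_{i+1},\dots,s_N)V(s_i)^\top=A^{(i-1)}(\rho s_i,s_{i+1},\dots,s_N).$$
The identity extends multilinearly in $s_{i+1},\dots,s_N$. Hence the constant matrix $\mathsf G=A^{(N)}$, whose $R\times R$ blocks are indexed by subsets of $[N]$, satisfies
$$A(\rho s)=\sum_{I,I'}10^{-(|I|+|I'|)/2}s^Is^{I'}\mathsf G_{I,I'}\qquad(s\in\{\pm1\}^N).$$
Repeated use of (12) gives $\operatorname{tr}\mathsf G^\alpha\le\mathbb E_s\operatorname{tr}A(s)^\alpha\le1$.

Factor $\mathsf G_{I,I'}=L_IL_{I'}^\top$ and set $\hat Q(I)=10^{-|I|/2}L_I$. Then $A(\rho s)=Q(s)Q(s)^\top$. For $j\ge d$, Hölder's inequality for Schatten norms gives
$$\sum_{|I|=j}\|L_I\|_F^2=\sum_{|I|=j}\operatorname{tr}\mathsf G_{I,I}\le\Big(R\binom Nj\Big)^{\vartheta/\alpha}\le R\,(eN/d)^{j\vartheta}=Re^{j/2}.\qquad∎$$

### B.2 Proof of Proposition 5.2

**Step 1: an inequality on the cube.** Let $T(s,\xi)=\langle A(s),B(\xi)\rangle\le1$ be a PSD factorization of size $R$ on $\{\pm1\}^N\times\Xi$, and let $\phi:\Xi\to[-1,1]^N$. We show that
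$$\mathbb E_\xi\,T^{\le2d}(\rho\phi(\xi),\xi)\ge-3R^22^{-d/2}\mathcal L,\qquad\mathcal L^2:=\sum_{j=0}^{2d}\frac{\mathbb E|\langle\phi(\xi),\phi(\xi')\rangle|^j}{j!}. \tag{15}$$

First rescale the factors, in the spirit of [22]. Restrict to the span of the ranges of the $B(\xi)$, and let $\bar B$ maximize the determinant on their convex hull. First-order optimality gives $\operatorname{tr}(\bar B^{-1}B(\xi))\le R$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$. Now $\operatorname{tr}A(s)\le1$ and $\operatorname{tr}B(\xi)\le R$.

Define $Y(s)=\sum_{|I|\le2d}\mathbb E_\xi[\phi(\xi)^IB(\xi)]s^I$. For every matrix-valued function $F$,
$$\mathbb E_s\langle F(s),Y(s)\rangle=\mathbb E_\xi\langle F^{\le2d}(\phi(\xi)),B(\xi)\rangle. \tag{16}$$
Each set of size $j$ corresponds to $j!$ ordered tuples, so
$$\mathbb E_s\|Y(s)\|_F^2\le\sum_{j\le2d}\frac{\|\mathbb E_\xi[\phi^{\otimes j}\otimes B]\|^2}{j!}\le R^2\mathcal L^2. \tag{17}$$

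Take $Q$ from Lemma 5.1, and write $Q=Q_{\rm lo}+Q_{\rm hi}$ with $Q_{\rm lo}=Q^{\le d}$. The function $Q_{\rm lo}Q_{\rm lo}^\top$ is PSD on the cube and has degree at most $2d$. Its multilinear extension is PSD on $[-1,1]^N$. By (16), it pairs nonnegatively with $Y$.

The hypercontractive inequality [25] states that $\|g\|_{L^4}^2\le\sum_I3^{|I|}\hat g(I)^2$ for real functions $g$ on the cube. Apply it to each entry of $Q_{\rm hi}$ and use the triangle inequality in $L^2$:
$$\big(\mathbb E_s\|Q_{\rm hi}\|_F^4\big)^{1/2}\le R\sum_{j>d}(3\sqrt e/10)^j\le R2^{-d}.$$
Also $\|Q(s)\|_F^2=\operatorname{tr}A(\rho s)\le1$. Consequently the difference
$$A(\rho s)-Q_{\rm lo}Q_{\rm lo}^\top=QQ_{\rm hi}^\top+Q_{\rm hi}Q^\top-Q_{\rm hi}Q_{\rm hi}^\top$$
has $L^2$ Frobenius norm at most $3R2^{-d/2}$. Now (15) follows from (16) with $F(s)=A(\rho s)$, from (17), and from Cauchy–Schwarz.

**Step 2: writing the Gaussian in terms of signs.** Let $N=\Lambda^4d$, so that $\rho^{-2}\le500\log\Lambda$ by (3). Take independent standard Gaussian vectors $g_1,\dots,g_N\in\mathcal V$, and put
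$$G_s=\frac1{\sqrt N}\sum_is_ig_i,\qquad\phi_i(\xi)=\frac{\|\Psi(\xi)\|}{\rho}\sqrt{\frac\pi{2N}}\;\operatorname{sign}\langle g_i,\Psi(\xi)\rangle .$$
By (4), $\phi_i^2\le800\Lambda^{-3}\log\Lambda\le1$. For fixed $g$, apply (15) to
$$T(s,\xi)=S(G_s,\xi)-S(G_s,\xi)\mathbf 1_{G_s\notin\Omega},$$
using the zero factor when $G_s\notin\Omega$. Then average over $g$. There are three quantities to estimate.

*The main term.* The function $S(G_s,\xi)$ has degree at most two in $s$, so truncation leaves it unchanged. Its multilinear extension at $\rho\phi(\xi)$ is its expectation under independent signs with means $\rho\phi_i(\xi)$.

For fixed $\xi$, after averaging over $g$, the vectors $s_ig_i$ are independent, with mean $\Psi(\xi)/\sqrt N$ and second moment $I$. Thus $G_s$ has mean $\Psi(\xi)$ and covariance at most $I$. Since $S$ is a convex quadratic, the main term averages to at most $\mathbb ES(G+\Psi(\xi),\xi)$.

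*The exceptional term.* There are at most $(eN/2d)^{2d}\le\Lambda^{10d}$ subsets of $[N]$ of size at most $2d$. For fixed $s$, the vector $G_s$ is standard Gaussian. By Cauchy–Schwarz and Parseval's identity, the truncated exceptional term has average absolute value at most $\Lambda^{5d}(\mathbb E[S^2\mathbf 1_{G\notin\Omega}])^{1/2}$.

*The overlap.* Fix $\xi,\xi'$. Then $\langle\phi(\xi),\phi(\xi')\rangle$ equals $\frac\pi{2\rho^2}\|\Psi(\xi)\|\|\Psi(\xi')\|$ times an average of $N$ independent signs. If $\beta$ is the cosine of the angle between the two shifts, each sign has mean $\frac2\pi\arcsin\beta$, of absolute value at most $|\beta|$.

By symmetrization and Khintchine's inequality, the centered average has $L^{2d}$ norm at most $2\sqrt{2d/N}\le3\Lambda^{-2}$. Taking the norm over $g,\xi,\xi'$ and using (4),
$$\big\|\langle\phi(\xi),\phi(\xi')\rangle\big\|_{L^{2d}}\le800\log\Lambda\,\Big(\frac d{16000\log\Lambda}+\frac{3d}\Lambda\Big)\le\frac d{10}.$$
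Hence $\mathbb E_g\mathcal L\le e^{d/20}$. Since $2^{-d/2}e^{d/20}\le e^{-d/4}$, the proposition follows. ∎

### B.3 Proof of Proposition 5.3

Let the coordinates of $\mathcal A_0$ be independent centered Gaussian functionals with covariance $H/m$. For fixed unit matrices $M,Z$ of rank at most $p$, the number $\langle\mathcal A_0(M),\mathcal A_0(Z)\rangle$ is an average of $m$ independent variables. Each has mean $H(M,Z)$ and bounded subexponential norm.

The unit symmetric matrices of rank at most $p$ have a $\frac1{10}$-net of size $e^{O(pn)}$ [23, Lemma 3.1]. Take $C_0$ large. By Bernstein's inequality, with probability at least $1-e^{-n}$, the deviation from the mean is at most $(\delta_2-\delta_1)/2$ on all pairs from the net.

Let $\beta$ be the largest deviation over all pairs of unit matrices of rank at most $p$. Each such matrix differs from a net point by a sum of two matrices of rank at most $p$ and norm at most $\frac1{10}$. Hence $\beta\le(\delta_2-\delta_1)/2+\frac25\beta$, and $\mathcal A_0$ has $\delta_2$-RIP. The same argument, with $\|M_2\|_F^2$ in place of $H(M)$, proves part 2.

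Finally, (5), Khintchine's inequality and the moment form of Bernstein's inequality give
$$\big\|\langle\mathcal A_0(\Delta_\xi),\mathcal A_0(\Delta_{\xi'})\rangle\big\|_{L^{4d}}\le4\sqrt{4d/k}+C\big(\sqrt{d/m}+d/m\big)\le C\sqrt{d/n},$$
where the norm is taken over $\mathcal A_0,\xi,\xi'$. By Markov's inequality, with probability at least $\frac12$ over $\mathcal A_0$, the norm over $\xi,\xi'$ alone is at most twice this bound. Some $\mathcal A_0$ therefore has both required properties. ∎

## C Additional Details of Section 6

### C.1 Proof of Proposition 6.1

The upper bound on $H$ follows from $(\operatorname{tr}M)^2\le p\|M\|_F^2$.

For the lower bound, let $\Pi$ be a rank-$p$ projector whose range contains that of $M$. Put
$$u=\Pi/\sqrt p,\qquad w=\Pi P\Pi/\sqrt r,\qquad s=\operatorname{tr}(\Pi P)/r\in[0,1].$$
Then $H(M)-\|M\|_F^2=\langle u,M\rangle^2-\langle w,M\rangle^2$, and
$$\|u\|_F=1,\qquad\|w\|_F^2\le s,\qquad\langle u,w\rangle^2=s^2(1-\delta_0^2).$$
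The nonzero eigenvalues of $u\otimes u-w\otimes w$ are roots of
$$\chi(\lambda)=\lambda^2-(1-\|w\|_F^2)\lambda-\|w\|_F^2+\langle u,w\rangle^2 .$$
We have $\chi(0)\le0$. Since $\delta_0\ge\frac12$, we also have
$$\chi(-\delta_0)\ge(1+\delta_0)(1-s)\big(\delta_0-s(1-\delta_0)\big)\ge0 .$$
So both roots are at least $-\delta_0$, which proves the lower bound on $H$.

For the last assertion we use the vector case of [5, Theorem 1.1]: if a matrix has restricted isometry constant below $\sqrt{1-r/p}$ on $p$-sparse vectors, where $p\ge4r/3$, then every $r$-sparse vector is the unique $\ell_1$ minimizer consistent with its measurements.

Suppose that some form $H$ as in (1) is a $\delta$-decoy with $\delta<\delta_0$. For large $k$, the form $H(M)-\nu(\operatorname{tr}M_2)^2/k$ on $\mathbb S^{2r+k}$ is PSD and has RIP constant below $\delta_0$. It vanishes at $D\oplus(-I_k/k)$.

Restrict this form to diagonal matrices in an eigenbasis of $D$. The $r$-sparse vector $D_+\oplus0$ and the distinct vector $(D_+-D)\oplus I_k/k$ have the same measurements and the same $\ell_1$ norm. This contradicts the cited theorem. ∎

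### C.2 Proof of Proposition 6.2

Suppose $H$ is a $\delta$-decoy with $\delta=20/27$, and put $\varphi=1/\delta-1=0.35$. After a rotation, $D=\operatorname{diag}(1,-y)/x$, where $x+y=1$ and $0\le y<1$.

Let $E_i=e_ie_i^\top\in\mathbb S^4$, and write $H(E_i,E_j)=\mathbf 1_{i=j}+\delta s_{ij}$. Every $2\times2$ principal submatrix of $(s_{ij})$ has norm at most one. By (1), $s_{14}=s_{13}$, $s_{24}=s_{23}$ and $s_{44}=s_{33}$.

Also by (1), the matrix $E_1-yE_2-xE_3$ is $H$-orthogonal to $E_1$, $E_2$ and $E_4$. With $a=1+s_{11}\ge0$, these three relations are
$$\varphi+a=ys_{12}+xs_{13},\qquad s_{12}=y(1+\varphi+s_{22})+xs_{23},\qquad s_{13}=ys_{23}+xs_{34}. \tag{18}$$
Put $t=\sqrt2-1$. The norm bounds give
$$a(1+s_{jj})\ge s_{1j}^2\quad(j=2,3),\qquad s_{34}\le1-s_{33},\qquad s_{12}\le a+t, \tag{19}$$
where the last inequality follows from $s_{11}^2+s_{12}^2\le1$. We have $a>0$, since otherwise (18) and (19) would give $\varphi=0$.

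Set $u=ys_{12}$ and $v=xs_{13}=\varphi+a-u$. Eliminating $s_{23}$ from (18) and applying (19),
$$v-u=x^2s_{34}-y^2(1+\varphi+s_{22})\le2x^2-y^2\varphi-\frac{u^2+v^2}a .$$
Equivalently,
$$\Phi:=\frac{u^2+(\varphi-u)^2}a+2a+3\varphi-4u+y^2\varphi-2(1-y)^2\le0 .$$
We also know that $u\le y(a+t)$.

Regard $\Phi$ as a function of $a,u,y$. It increases with $y\in[0,1]$, and it decreases with $u$ while $u\le0$. Raise $u$ to $0$ if it is negative, and then lower $y$ until $u=y(a+t)$. The inequality $\Phi\le0$ is preserved. Writing again $x=1-y$, we obtain
$$\Phi=\frac{(\varphi-yt)^2+(yt)^2}a+2x^2a+(2+x^2)\varphi-4txy-2x^2 .$$

Since $2.77^2+0.57^2\le8$, the AM–GM and Cauchy–Schwarz inequalities bound the sum of the first two terms below by
$$\sqrt8\,x\sqrt{(\varphi-yt)^2+(yt)^2}\ \ge\ x\,(2.77\varphi-2.2\,yt).$$
Using $\varphi=0.35$ and $6.2t<2.57$, we conclude that
$$\Phi\ge0.35(2+2.77x+x^2)-2.57x(1-x)-2x^2=0.7-1.6005x+0.92x^2 .$$
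This quadratic is positive for all $x$, because $1.6005^2<2.562<4\cdot0.7\cdot0.92$. That contradicts $\Phi\le0$. ∎
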